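\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite-Sample Bounds for Gradient Temporal Difference Learning:\\ A Proof with One Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the high-probability bound of Liu, Gemp, Ghavamzadeh, Liu, Mahadevan, and Petrik (2018) for the projected and averaged GTD and GTD2 algorithms, with the constants they state. Earlier proofs control the tails of the stochastic gradients. We instead average out each gradient at the step where it is used, and apply concentration to the iterates, which the projection keeps bounded. A single vector martingale then carries all the randomness. The argument needs no auxiliary sequence, light-tail condition, or union bound, and it uses only two moments of the gradients. We also derive on-policy and off-policy bounds on the value error, and show by example where the original statements need a qualification.
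\end{abstract}

\section{Introduction}

Evaluating one policy from data generated by another is a basic task in reinforcement learning, and with function approximation it can make temporal difference (TD) learning diverge. The gradient TD algorithms GTD and GTD2 (Sutton et al., 2008, 2009) remain stable, at a cost per step that is linear in the number of features. Liu et al.\ (2015, 2018) recognized them as stochastic gradient methods for a saddle-point problem. Their main result (Liu et al., 2018, Proposition~3 and Theorem~1) says that after $n$ samples, with probability at least $1-\delta$, the duality gap and the squared residual of the TD equations are $O(\log(2/\delta)/\sqrt n)$.

The probabilistic work in their proof is done by a large-deviation theorem for stochastic mirror descent (Nemirovski et al., 2009, Proposition~3.2). The proof of that theorem sums the projection inequality along a sample path, and must then {\bf 1)} bound the tail of the sum of squared gradient norms; {\bf 2)} run a second, auxiliary descent on the noise, because the point that attains the gap depends on the whole sample; and {\bf 3)} bound the tail of a martingale that couples the two descents. The two tail bounds rest on a light-tail assumption and are joined by a union bound.

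We take the conditional expectation of the projection inequality \emph{before} summing. The squared gradient norm then becomes a constant. What remains random is the squared distance from the next iterate to a test point. This is an affine function of one bounded vector, the same vector for all test points.

The contributions of this paper are:
\begin{itemize}
\item A complete proof of the main result of Liu et al.\ (2018) in which one martingale estimate replaces the three steps above. That estimate is also proved here, from Taylor's formula and Markov's inequality.
\item A bound for every constant step size that depends on the noise only through its variance. The original proof computes its constants from second moments but needs them to be light-tail constants, and this bound closes that gap.
\end{itemize}

\section{Preliminaries}

Consider a Markov decision process with discount factor $\gamma\in[0,1)$, a target policy $\pi$, and a behavior policy $\pi_b$ that gives positive probability to every action that $\pi$ may take. The value function $V$ of $\pi$ is the fixed point of $Tv=R^\pi+\gamma Pv$, where $R^\pi$ and $P$ are the expected reward and the transition kernel under $\pi$. It is approximated by $\Phi\theta$, where $\Phi$ has rows $\phi(s)^\top$ with $\phi(s)\in\mathbb R^d$.

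The data are $n$ independent transitions $(s_t,a_t,r_t,s_t')$ with $s_t\sim\xi$ and $a_t\sim\pi_b(\cdot|s_t)$. Put $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$, $\phi_t=\phi(s_t)$, $\phi_t'=\phi(s_t')$, and
\[
\hat A_t=\rho_t\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad \hat b_t=\rho_tr_t\phi_t,\qquad \hat C_t=\phi_t\phi_t^\top .
\]
Their expectations are $A$, $b$, and $C$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|x\|_M^2=x^\top Mx$, $\Xi=\mathrm{diag}(\xi)$, $\|v\|_\xi^2=v^\top\Xi v$, and $\xi_{\max}=\max_s\xi(s)$. The $\xi$-orthogonal projection onto the span of the features is $\Pi=\Phi C^{-1}\Phi^\top\Xi$. Finally, $\E_t$ denotes expectation over the $t$-th transition with the earlier ones held fixed.

\subsection{Gradient-based TD Algorithms}

Both algorithms solve $A\theta=b$ with the help of a second vector $y\in\mathbb R^d$:
\begin{equation}\label{eq:gtd}
\theta_{t+1}=\theta_t+\alpha\hat A_t^\top y_t,\qquad
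y_{t+1}=y_t+\alpha(\hat b_t-\hat A_t\theta_t-\hat M_ty_t).
\end{equation}
GTD takes $\hat M_t=I$ and GTD2 takes $\hat M_t=\hat C_t$. We treat them together, with $M=\E\hat M_t$ and $\tau=\|M\|$.

\subsection{Related Work}

The closest later proof is that of Wang et al.\ (2017), who treat Markov sampling. Specialized to independent samples, it is the shortest earlier argument that we know. It keeps the auxiliary sequence and uses Azuma's inequality, so its bound involves almost-sure bounds on the gradients in place of their variance. Jacobsen and Chan (2021) obtain a bound of the original form for a class of adaptive methods, under a light-tail condition.

When only the variance is bounded, logarithmic dependence on $1/\delta$ is usually obtained by truncating or clipping the gradients (Nazin et al., 2019; Gorbunov et al., 2022). For plain stochastic gradient descent on an unbounded domain, such dependence can fail (Sadiev et al., 2023). On a bounded domain, Fatkhullin et al.\ (2025) prove a bound in expectation and deduce a factor $1/\delta$ from Markov's inequality. Li et al.\ (2026) observe, in a study of moment contraction, that projection limits extreme updates much as clipping does. We have not found the argument of Proposition~\ref{pro:hp} in the literature.

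Its ingredients are classical. The saddle-point formulation and the passage from gap to residual are due to Liu et al.\ (2015, 2018). The linearization of the gap and the projection inequality are standard (Nemirovski et al., 2009). Lemma~\ref{lem:cosh} and its proof by the hyperbolic cosine are a Euclidean case of the work of Pinelis (1994). Making squared distances affine by lifting to a paraboloid is a familiar device in computational geometry (Edelsbrunner and Seidel, 1986).

\section{Saddle-Point Formulation of GTD Algorithms}

For $z=(\theta,y)$, define
\[
\Lag(\theta,y)=\ip{b-A\theta}{y}-\tfrac12\|y\|_M^2,\qquad
F(z)=(-A^\top y,\;A\theta+My-b).
\]
Let $\hat F_t$ be $F$ with $\hat A_t,\hat b_t,\hat M_t$ in place of $A,b,M$. Then $\E\hat F_t(z)=F(z)$, and Eq.~\eqref{eq:gtd} reads $z_{t+1}=z_t-\alpha\hat F_t(z_t)$. On a compact convex set $Z=\Theta\times Y$, the error of a point is its duality gap
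\[
\Err(\theta',y')=\max_{y\in Y}\Lag(\theta',y)-\min_{\theta\in\Theta}\Lag(\theta,y').
\]

\begin{proposition}\label{pro:lin}
If $\bar z_n$ is the average of $z_1,\dots,z_n\in Z$, then
\[
\Err(\bar z_n)\le\max_{z\in Z}\frac1n\sum_{t=1}^n\ip{F(z_t)}{z_t-z}.
\]
\end{proposition}
\begin{proof}
Expanding both sides shows that
$\Lag(\theta_t,y)-\Lag(\theta,y_t)=\ip{F(z_t)}{z_t-z}-\frac12\|y_t-y\|_M^2$.
The left side is convex in $z_t$. Drop the last term, average over $t$, and maximize over $z$.
\end{proof}

\section{Finite-Sample Analysis}

\subsection{The Revised GTD Algorithms}

The algorithms analyzed by Liu et al.\ (2018) add projection and averaging to Eq.~\eqref{eq:gtd}. From any $z_1\in Z$, with $\Pi_Z$ the Euclidean projection onto $Z$, they compute
\[
z_{t+1}=\Pi_Z\big(z_t-\alpha\hat F_t(z_t)\big),\qquad
\bar z_n=(\bar\theta_n,\bar y_n)=\frac1n\sum_{t=1}^nz_t .
\]

\subsection{Assumptions}

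We use the three assumptions of Liu et al.\ (2018).

\begin{assumption}[Non-singularity]\label{ass:ns}
$A$ and $C$ are invertible. We write $\theta^*=A^{-1}b$.
\end{assumption}
\begin{assumption}[Feasible sets]
$\Theta$ and $Y$ are compact and convex, and $Z$ contains the saddle point $(\theta^*,0)$. The largest norm of a point of $\Theta\cup Y$ is $R>0$.
\end{assumption}
\begin{assumption}[Boundedness]\label{ass:bd}
$\|\phi(s)\|_\infty\le L$, $|r_t|\le R_{\max}$, and $\rho_t\le\rho_{\max}$.
\end{assumption}

Fix $\sigma\ge0$ such that $\E\|\hat F_t(z)-F(z)\|^2\le\sigma^2$ for all $z\in Z$. Then on $Z$,
\begin{equation}\label{eq:G}
\E\|\hat F_t(z)\|^2\le\|F(z)\|^2+\sigma^2\le G^2,\qquad G:=(2\|A\|+\tau)R+\|b\|+\sigma .
\end{equation}

To pass from the gap to the residual, Liu et al.\ identify the maximum of $\Lag(\theta,\cdot)$ over $Y$ with its maximum over $\mathbb R^d$. This is the condition
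\begin{equation}\label{eq:Y}
M^{-1}(b-A\theta)\in Y\quad\text{for all }\theta\in\Theta ,
\end{equation}
which we state wherever it is used. Section~\ref{sec:read} shows that it cannot simply be omitted.

\subsection{Finite-Sample Performance Bounds}

Throughout, $\delta\in(0,1)$ and $\ell=\log(2/\delta)$. We begin with the only tail estimate that we need.

\begin{lemma}\label{lem:cosh}
Let $u_t$ be a vector determined by the first $t$ transitions, with $\E_tu_t=0$, $\|u_t\|\le3$, and $\E_t\|u_t\|^2\le v$ for a constant $v$. Then $\|u_1+\dots+u_n\|\le\ell+2nv$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The function $f(x)=\cosh\|x\|$ is smooth. Its Hessian has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $f(x)$. For $\|u\|\le3$ and $s\ge0$ we have $f(x+su)\le e^{3s}f(x)$. Since $\int_0^1(1-s)e^{3s}ds=(e^3-4)/9<2$, Taylor's formula gives
\[
f(x+u)\le f(x)+\ip{\nabla f(x)}{u}+2f(x)\|u\|^2 .
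\]
The partial sums $S_t$ therefore satisfy $\E_tf(S_t)\le(1+2v)f(S_{t-1})$. Hence $\E e^{\|S_n\|}\le2\E f(S_n)\le2e^{2nv}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{pro:hp}
For every step size $\alpha>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
\Err(\bar z_n)\le\frac{R^2}{\alpha n}\Big(4+\frac83\ell\Big)+\alpha\Big(\frac{G^2}2+6\sigma^2\Big).
\end{equation}
\end{proposition}
\begin{proof}
The projection is nonexpansive, so $\|z_{t+1}-z\|\le\|z_t-z-\alpha\hat F_t(z_t)\|$ for every $z\in Z$. Square this, apply $\E_t$, and use Eq.~\eqref{eq:G}:
\begin{equation}\label{eq:step}
\alpha\ip{F(z_t)}{z_t-z}\le\tfrac12\|z_t-z\|^2-\tfrac12\E_t\|z_{t+1}-z\|^2+\tfrac12\alpha^2G^2 .
\end{equation}
Only the expectation keeps this from telescoping. Let $q=\sqrt2R$, which bounds the norm on $Z$, and define
\[
w(x)=\Big(\frac{\|x\|^2}{2q},\,x\Big),\qquad \zeta_t=w(z_{t+1})-\E_tw(z_{t+1}).
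\]
Because $\frac12\|x-z\|^2=\ip{w(x)}{(q,-z)}+\frac12\|z\|^2$, we have
\[
\tfrac12\|z_{t+1}-z\|^2-\tfrac12\E_t\|z_{t+1}-z\|^2=\ip{\zeta_t}{(q,-z)} .
\]
Substitute this into Eq.~\eqref{eq:step} and sum over $t$. For all $z\in Z$ we have $\frac12\|z_1-z\|^2\le4R^2$ and $\|(q,-z)\|\le2R$. So Proposition~\ref{pro:lin} gives, on every sample path,
\begin{equation}\label{eq:path}
\alpha n\,\Err(\bar z_n)\le4R^2+\tfrac12n\alpha^2G^2+2R\,\Big\|\sum_{t=1}^n\zeta_t\Big\| .
\end{equation}

Both components of $w$ are $1$-Lipschitz on $Z$, so $w$ is $\sqrt2$-Lipschitz there. As $Z$ has diameter at most $2q$, it follows that $\|\zeta_t\|\le4R$. The mean of a random vector minimizes its mean squared distance to a point, so comparison with the noiseless step gives
\[
\E_t\|\zeta_t\|^2\le\E_t\big\|w(z_{t+1})-w\big(\Pi_Z(z_t-\alpha F(z_t))\big)\big\|^2\le2\alpha^2\sigma^2 .
\]
Apply Lemma~\ref{lem:cosh} to $u_t=3\zeta_t/(4R)$, with $v=9\alpha^2\sigma^2/(8R^2)$. With probability at least $1-\delta$, the last term of Eq.~\eqref{eq:path} is at most $\frac83R^2\ell+6n\alpha^2\sigma^2$. Divide by $\alpha n$.
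\end{proof}

The main result of Liu et al.\ (2018) follows by substituting the step size. Eq.~\eqref{eq:main} is their Proposition~3, and the second inequality in Eq.~\eqref{eq:res} is their Theorem~1.\footnote{The residual lies in $\mathbb R^d$, while $\xi$ is a distribution on states. The one property of $\|\cdot\|_\xi$ on $\mathbb R^d$ that their proof uses is $\|x\|_\xi^2\le\xi_{\max}\|x\|^2$. Our statement holds for any seminorm with this property.} Their mirror descent step corresponds to $\kappa=2$ (see Section~\ref{sec:read}).

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:ns}--\ref{ass:bd} hold, and let $\alpha=2\kappa R/(G\sqrt{5n})$ with $\kappa\in[1,2]$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Err(\bar z_n)\le\sqrt{\frac5n}\Big(8+2\log\frac2\delta\Big)R^2
\left(\rho_{\max}L\Big(2(1+\gamma)Ld+\frac{R_{\max}}R\Big)+\tau+\frac\sigma R\right).
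\end{equation}
Under condition~\eqref{eq:Y}, we also have on every sample path
\begin{equation}\label{eq:res}
\tfrac12\|A\bar\theta_n-b\|_{M^{-1}}^2\le\Err(\bar z_n),\qquad
\tfrac12\|A\bar\theta_n-b\|_\xi^2\le\tau\xi_{\max}\Err(\bar z_n).
\end{equation}
\end{theorem}
\begin{proof}
Write the right side of Eq.~\eqref{eq:main} as $\sqrt{5/n}\,(8+2\ell)RH$. Feature vectors have norm at most $L\sqrt d$, so $\|A\|\le(1+\gamma)\rho_{\max}L^2d$. Also $\|b\|=\|A\theta^*\|\le\|A\|R$. Hence $G\le\frac32H$, and clearly $\sigma\le\min\{G,H\}$. The right side of Eq.~\eqref{eq:hp} equals
\[
\sqrt{\frac5n}\,R\left(\frac G\kappa\Big(2+\frac43\ell\Big)+\frac\kappa5\Big(G+\frac{12\sigma^2}G\Big)\right)
\le\sqrt{\frac5n}\,RH\Big(\frac{3+2\ell}\kappa+2.7\kappa\Big).
\]
Since $3/\kappa+2.7\kappa\le6.9$ on $[1,2]$, Eq.~\eqref{eq:main} follows.

Let $e=b-A\bar\theta_n$. Testing the gap at $(\theta^*,M^{-1}e)\in Z$ gives
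\[
\Err(\bar z_n)\ge\Lag(\bar\theta_n,M^{-1}e)-\Lag(\theta^*,\bar y_n)=\tfrac12\|e\|_{M^{-1}}^2+\tfrac12\|\bar y_n\|_M^2 .
\]
Together with $\|e\|^2\le\tau\|e\|_{M^{-1}}^2$, this proves Eq.~\eqref{eq:res}.
\end{proof}

This completes the proof of the main result. We now record its consequences for the value estimate $\bar v_n=\Phi\bar\theta_n$. In both settings, we assume condition~\eqref{eq:Y} and that $\xi$ is stationary for $\pi_b$. The inequalities hold on every sample path, and Eq.~\eqref{eq:main} bounds their last terms.

\subsubsection{On-Policy Performance Bound}

\begin{proposition}\label{pro:on}
Let $\pi=\pi_b$ and $\nu=\lambda_{\min}(C)$. Then
\[
\|V-\bar v_n\|_\xi\le\frac1{1-\gamma}\left(\|V-\Pi V\|_\xi+\sqrt{\frac{2\tau}\nu\,\Err(\bar z_n)}\right).
\]
\end{proposition}

\subsubsection{Off-Policy Performance Bound}

Off policy, we use the condition of Kolter (2011), as Liu et al.\ do:
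\begin{equation}\label{eq:lmi}
\begin{bmatrix}C&\Phi^\top\Xi P\Phi\\ \Phi^\top P^\top\Xi\Phi&C\end{bmatrix}\succeq0 .
\end{equation}

\begin{proposition}\label{pro:off}
If Eq.~\eqref{eq:lmi} holds, then
\[
\|V-\bar v_n\|_\xi\le\frac{1+\gamma\sqrt{\rho_{\max}}}{1-\gamma}\|V-\Pi V\|_\xi
+\sqrt{\frac{2\|C\|}{\lambda_{\min}(A^\top M^{-1}A)}\,\Err(\bar z_n)} .
\]
\end{proposition}

Both propositions are proved in the Appendix.

\section{Further Analysis}

\subsection{The Light-Tail Condition}

The theorem of Nemirovski et al.\ (2009) requires $\E\exp(\|g\|^2/m^2)\le\exp(1)$ for each block $g$ of the stochastic gradient, and its bound scales with $m$. Liu et al.\ take $m^2$ to be a bound on the second moment of $g$. Bounded data satisfy the condition for some $m$, but not necessarily for this one. For example, let $d=1$, $\gamma=0$, and $\rho_t=1$, and let $\phi$ be the indicator of a set of probability $p$. At $|y|=R$, the block $\hat A_ty$ has second moment $m^2=pR^2$, while the exponential moment is at least $p\exp(1/p)$.

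Proposition~\ref{pro:hp} avoids the issue because it uses only the mean of $\hat F_t$ and the constants $G$ and $\sigma$. It therefore also covers unbounded data for which $\sigma$ is finite. If $\delta$ is known in advance, the choice $\alpha=(R/G)\sqrt{(1+\ell)/n}$ in Eq.~\eqref{eq:hp} gives the sub-Gaussian bound $\Err(\bar z_n)\le11RG\sqrt{(1+\ell)/n}$, with no clipping.

\subsection{Discussion of the Original Statements}\label{sec:read}

Our statements differ in three places from a literal reading of Liu et al.\ (2018). One example shows that the literal reading fails in each. Take $N\ge2$ states, one action, uniform transitions and uniform $\xi$, with $\gamma=0$, $\phi\equiv1$, and constant reward $\beta>0$. Then $A=C=M=1$, $b=\theta^*=\beta$, $V=\Pi V\equiv\beta$, and we may take $\sigma=0$. Let $\Theta=[-\beta,\beta]$ and $z_1=0$.

\paragraph{The dual set.}
Assumptions~\ref{ass:ns}--\ref{ass:bd} allow $Y=\{0\}$. The iterates then never move, the gap is $0$, and the residual is $\beta$ for every $n$. So a residual bound needs some condition such as~\eqref{eq:Y}.

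A small neighborhood of the origin suffices once $n$ is large. Suppose that $Y\supseteq\{y:\|y\|_M\le\eta\}$ for some $\eta>0$, and that $\Err(\bar z_n)\le\eta^2/2$. Let $e=b-A\bar\theta_n$ and $h=\|e\|_{M^{-1}}$. If $h>\eta$, testing at $(\theta^*,\eta M^{-1}e/h)$ gives $\Err(\bar z_n)\ge\eta h-\eta^2/2>\eta^2/2$, a contradiction. Hence $M^{-1}e\in Y$, and Eq.~\eqref{eq:res} holds.

\paragraph{The step size.}
Liu et al.\ quote the step $2/(M_*\sqrt{5n})$, where $M_*=RG$. This is a mirror descent step. Their distance-generating function, with both radii set to $R$ as in their computation of $M_*$, is $\|z\|^2/(4R^2)$. The equivalent Euclidean step is thus $2R^2$ times the quoted one, which is $\kappa=2$ in Theorem~\ref{thm:main}.

The rescaling is necessary. In the example, let $Y=[-2\beta,2\beta]$, use the quoted step as $\alpha$, and let $\beta\to\infty$ with $n$ fixed. Each move has length at most $\alpha G=1/(\beta\sqrt{5n})$, so $\Err(\bar z_n)/\beta^2\to\frac12$. The right side of Eq.~\eqref{eq:main} is $14\beta^2\sqrt{5/n}\,(8+2\ell)$, which is smaller if $n$ is large.

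\paragraph{The value bounds.}
Propositions~4 and~5 of Liu et al.\ are our Propositions~\ref{pro:on} and~\ref{pro:off} with additional factors under the square roots, namely $L^2d\,\xi_{\max}/\nu$ and $\tau\xi_{\max}$. Our bounds imply theirs whenever these factors are at least $1$. Otherwise theirs can fail. In the example with $Y=[-2\beta,2\beta]$ and $n=1$, the gap is $\beta^2/2$ and the value error is $\beta$, while both of their bounds equal $\beta/\sqrt N$.

\section{Summary}

The finite-sample bound for GTD and GTD2 follows from the projection inequality, taken in conditional expectation, and a tail bound for one martingale built from the iterates. The increments of this martingale are bounded because the feasible set is bounded, and their variance is small because the projection is nonexpansive. We used independence of the samples in Eq.~\eqref{eq:step} and in the variance bound. It would be interesting to find an equally direct argument for Markov sampling.

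\appendix
\section{Proof of Propositions~\ref{pro:on} and~\ref{pro:off}}

We use the standard contraction argument for projected Bellman equations, which also underlies the bound of Kolter (2011).

\begin{proof}
Entrywise, $P\le\rho_{\max}P^{\pi_b}$. Jensen's inequality and the stationarity of $\xi$ then give $\|Pv\|_\xi\le\sqrt{\rho_{\max}}\,\|v\|_\xi$ for every $v$. Eq.~\eqref{eq:lmi} says that
\[
\|g\|_\xi^2+2g^\top\Xi Pf+\|f\|_\xi^2\ge0
\]
for all $f,g$ in the span of the features. On policy we may take $\rho_{\max}=1$, so this holds automatically. In either setting, the choice $g=-\Pi Pf$ shows that $\|\Pi Pf\|_\xi\le\|f\|_\xi$ on the span.

Let $\hat v=\Phi\theta$. Averaging over the action with the weights $\rho_t$ gives $b-A\theta=\Phi^\top\Xi(T\hat v-\hat v)$. Thus $\Pi T\hat v-\hat v=\Phi C^{-1}(b-A\theta)$, whose $\xi$-norm is $\|b-A\theta\|_{C^{-1}}$. Since $V=TV$,
\[
\Pi V-\hat v=\gamma\Pi P(V-\Pi V)+\gamma\Pi P(\Pi V-\hat v)+(\Pi T\hat v-\hat v).
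\]
Taking norms, solving for $\|\Pi V-\hat v\|_\xi$, and adding $\|V-\Pi V\|_\xi$, we obtain
\begin{equation}\label{eq:val}
\|V-\Phi\theta\|_\xi\le\frac{(1-\gamma+\gamma\sqrt{\rho_{\max}})\,\|V-\Pi V\|_\xi+\|b-A\theta\|_{C^{-1}}}{1-\gamma}.
\end{equation}

For Proposition~\ref{pro:on}, take $\theta=\bar\theta_n$ and $\rho_{\max}=1$, and use $\|x\|_{C^{-1}}^2\le(\tau/\nu)\|x\|_{M^{-1}}^2$ with Eq.~\eqref{eq:res}.

For Proposition~\ref{pro:off}, Eq.~\eqref{eq:val} at $\theta=\theta^*$ bounds $\|V-\Phi\theta^*\|_\xi$. Moreover,
\[
\|\Phi(\bar\theta_n-\theta^*)\|_\xi^2\le\|C\|\,\|\bar\theta_n-\theta^*\|^2
\le\frac{\|C\|\,\|A\bar\theta_n-b\|_{M^{-1}}^2}{\lambda_{\min}(A^\top M^{-1}A)} .
\]
Eq.~\eqref{eq:res} and the triangle inequality give the claim.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Edelsbrunner, H., and Seidel, R. (1986). Voronoi diagrams and arrangements. \emph{Discrete \& Computational Geometry}, 1, 25--44.
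\item Fatkhullin, I., H\"ubler, F., and Lan, G. (2025). Can SGD handle heavy-tailed noise? arXiv:2508.04860.
\item Gorbunov, E., Danilova, M., Dobre, D., Dvurechensky, P., Gasnikov, A., and Gidel, G. (2022). Clipped stochastic methods for variational inequalities with heavy-tailed noise. arXiv:2206.01095.
\item Jacobsen, A., and Chan, A. (2021). Parameter-free gradient temporal difference learning. arXiv:2105.04129.
\item Kolter, J. Z. (2011). The fixed points of off-policy TD. In \emph{Advances in Neural Information Processing Systems}, 2169--2177.
\item Li, J., Lou, Z., Richter, S., and Wu, W. B. (2026). Stochastic gradient descent: A nonlinear time series perspective. arXiv:2610.20894.
\item Liu, B., Gemp, I., Ghavamzadeh, M., Liu, J., Mahadevan, S., and Petrik, M. (2018). Proximal gradient temporal difference learning: Stable reinforcement learning with polynomial sample complexity. \emph{Journal of Artificial Intelligence Research}, 63, 461--494. arXiv:2006.03976.
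\item Liu, B., Liu, J., Ghavamzadeh, M., Mahadevan, S., and Petrik, M. (2015). Finite-sample analysis of proximal gradient TD algorithms. In \emph{Uncertainty in Artificial Intelligence}, 504--513.
\item Nazin, A., Nemirovsky, A., Tsybakov, A., and Juditsky, A. (2019). Algorithms of robust stochastic optimization based on mirror descent method. arXiv:1907.02707.
\item Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19, 1574--1609.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1679--1706.
\item Sadiev, A., Danilova, M., Gorbunov, E., Horv\'ath, S., Gidel, G., Dvurechensky, P., Gasnikov, A., and Richt\'arik, P. (2023). High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. arXiv:2302.00999.
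\item Sutton, R., Maei, H., Precup, D., Bhatnagar, S., Silver, D., Szepesv\'ari, C., and Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{International Conference on Machine Learning}, 993--1000.
\item Sutton, R., Szepesv\'ari, C., and Maei, H. (2008). A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. In \emph{Advances in Neural Information Processing Systems}, 1609--1616.
\item Wang, Y., Chen, W., Liu, Y., Ma, Z.-M., and Liu, T.-Y. (2017). Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. In \emph{Advances in Neural Information Processing Systems}, 5504--5513. arXiv:1809.08926.
\end{list}

\end{document}
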